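# Sparse Phase Retrieval from $O(s^2\log n)$ Gaussian Measurements in $O(sn)$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $s$-sparse vector $x^*\in\mathbb R^n$ from magnitudes $y_i=|\langle a_i,x^*\rangle|$, $i=1,\dots,m$, where the $a_i$ are Gaussian. The CoPRAM algorithm of Jagatap and Hegde reaches relative error $\epsilon$ from $m=O(s^2\log n)$ measurements in time $O(s^2n\log n\log(1/\epsilon))$. Later methods also spend at least order $s^2n\log n$ time in the worst case, which is the size of the sensing matrix.

We give a randomized algorithm that uses the same $O(s^2\log n)$ measurements, assumes nothing about the nonzero coefficients, and runs in time $O(sn\log(1/\epsilon))$, initialization included. The gain is a factor of $s\log n$, and most entries of the sensing matrix are never read.

Under sub-exponential noise, the initialization takes $O(sn\log\log s)$ time, or $O(sn)$ time from $s^{2.01}\log n$ measurements. We prove that at a constant noise level every algorithm must read $\Omega(sn)$ entries, however many measurements it has. The method also covers power-law and block-sparse signals.

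## I. Introduction

### A. Motivation

Sparse phase retrieval asks for a vector $x^*\in\mathbb R^n$ with at most $s$ nonzero entries, given $A=[a_1\ \cdots\ a_m]^\top$ and
$$y_i=|\langle a_i,x^*\rangle|+e_i,\qquad i=1,\dots,m. \tag{1}$$
It models imaging with sensors that lose the phase. We take $A$ to have independent standard Gaussian entries. The noise $e_i$ is zero unless stated otherwise.

Jagatap and Hegde [1] showed that a spectral initialization followed by alternating minimization solves (1) from $O(s^2\log n)$ measurements. Compared with linear compressed sensing, this loses a factor of $s$ in two places:

1. The number of measurements is quadratic in $s$. There is evidence that efficient algorithms cannot avoid this [15], [16].
2. The running time is of order $s^2n\log n$, because the initialization computes a statistic of every column of $A$.

The second loss appears to follow from the first, since $s^2n\log n$ is the size of the input.

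> **Challenge:** *Can a sparse signal be recovered from Gaussian magnitudes in time proportional to $sn$, even though the sensing matrix has $s^2n\log n$ entries?*

### B. Our contributions

We answer this question with an algorithm called *Sieved Phase Retrieval* (SiPR).

1. **Sparse signals.** SiPR recovers any fixed $s$-sparse signal from $O(s^2\log n)$ measurements in time $O(sn\log(1/\epsilon))$ (Theorem IV.3). The main step is an initialization that runs in time $O(sn)$ (Theorem IV.1).
2. **Noise and optimality.** SiPR is stable under sub-exponential noise (Theorem IV.4), and every stable algorithm must read $\Omega(sn)$ entries of $A$ (Theorem IV.5). These bounds match up to a factor $\log\log s$ when $m\asymp s^2\log n$, and up to a constant when $m\gtrsim s^{2.01}\log n$.
3. **Structured signals.** For power-law and block-sparse signals, we keep the sample complexities of [1] with smaller running times (Theorems IV.6 and V.1).

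**Table I.** Orders of worst-case bounds at fixed accuracy and confidence. A block-sparse signal has $k=s/b$ blocks of length $b$.

| Signals | Algorithm | Measurements | Running time |
|---|---|---|---|
| sparse | CoPRAM [1] | $s^2\log n$ | $s^2n\log n$ |
| sparse | HTP [7], Newton-type [8] | $s^2\log n$ | $(n+s^2)s^2\log n$ per iteration |
| sparse | Truncated power [11], gESP [12] | $s^2\log n$ | at least $s^2n\log n$ |
| sparse | **SiPR** | $s^2\log n$ | $sn$ |
| power law | CoPRAM [1] | $s\log n$ | $sn\log n$ |
| power law | **SiPR** | $s\log n$ | $sn$ |
| block | Block CoPRAM [1] | $ks\log n$ | $ksn\log n$ |
| block | **SiPR** | $ks\log n$ | $sn\log 2b$ |

To our knowledge, this is the first algorithm for Gaussian sparse phase retrieval whose running time is sublinear in the size of $A$. The improvement is in time and in entries read. We do not lower the number of measurements, and on some non-flat signals [11], [12] need fewer than we do.

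### C. Techniques

***Initialization.*** For intuition, suppose all nonzero entries are $\pm s^{-1/2}$. Testing one column by its marginal, as in [1], takes about $s^2$ rows. One column in every $n/s$ belongs to the support, so a single support index can be found at cost $sn$. We call it the *seed*.

Now suppose a unit vector $v$ satisfies $\langle v,x^*\rangle^2=E$. The signs of $\langle a_i,v\rangle$ weakly predict the missing signs, and with them a column can be tested on about $s/E$ rows. To double $E$, it suffices to test a random $O(E)$ fraction of the columns. Each doubling therefore costs about $sn$, whatever the value of $E$.

Three difficulties remain.

- For uneven coefficients, a random set of columns can miss most of the energy. We search for the seed at all scales, so that it is comparable in size to the coefficient at the median of the energy. Random sampling is reliable from that scale upward.
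- Excluding false columns by a union bound costs a factor $\log n$. We avoid it by discarding columns in rounds, using a *sieve*.
- There are up to $\log s$ doublings. Later ones need fewer rows, so we can afford to keep only the most informative rows. This makes the costs summable.

***Descent.*** We alternate between estimating the signs and applying the sieve to the residual. The iterates never leave the true support, which lets us reuse the same rows in every iteration.

### D. Paper organization

Section II reviews related work and Section III fixes notation. Section IV gives the algorithm and its guarantees, Section V treats blocks, and Section VI lists open questions. Proofs are in the appendices.

## II. Related work

### A. Prior work

Guarantees with $O(s^2\log n)$ Gaussian measurements are known for convex lifting [3], and for nonconvex methods based on alternating minimization [1], [2] or thresholded gradient steps [4], [5]. Local convergence needs only $O(s\log(n/s))$ rows [1], [6]. The initialization is thus the bottleneck for time as well as for samples.

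After [1], faster local convergence was obtained in [7]–[9]. Other work lowered the sample size for signals with concentrated energy [10]–[12], optimized the screening statistic [13], and handled approximate sparsity [14]. These methods all begin by screening all $n$ columns. For flat signals, their guarantees require order $s^2\log n$ rows in that step.

### B. Sources of the techniques

The idea of starting from a single coordinate appears in [10], [11]. Our sieve is a form of distilled sensing [17] and sequential thresholding [18], and our seed search resembles action elimination for bandits [19]. Finding part of a planted set in a subsample and then extending it is used for planted cliques in [21], [22].

Keeping rows with large magnitudes is part of the initialization in [5]. Our descent direction is the amplitude-flow gradient [5], [6], and the comparison with an iteration restricted to the support follows [4]. Reading only part of the design matrix has been studied for sparse *linear* regression [23]. Our lower bound uses the change-of-measure method of [20].

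## III. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathrm{dist}(z,x)=\min(\|z-x\|,\|z+x\|)$. The restriction of $x$ to an index set $J$ is $x_J$, and $\mathrm{sign}(0)=1$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c,C,C_1,\dots$ denote positive absolute constants. Row counts are rounded up.

**Model.** The signal $x^*\neq0$ is fixed before $A$ is drawn. The noise has *level $\sigma$* if the $e_i$ are i.i.d., independent of $A$, and satisfy $\mathbb E\exp(|e_i|/(\sigma\|x^*\|))\le2$. Level $0$ means no noise.

Reading one entry of $A$ or $y$ takes unit time. So does an arithmetic operation, an evaluation of an elementary function, or a random draw. Our algorithms abort if a step is undefined or if they exceed their stated budget of rows or time.

**Blocks.** Split $[n]$ into consecutive blocks of length $b$. Let $S$ be a union of $k$ blocks containing the support, and put $s=kb$. Ordinary sparsity is the case $b=1$, $k=s$.

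Block $B$ has weight $w_B=\|x_B^*\|^2/\|x^*\|^2$. Let $w_*$ be the largest $w$ such that $\sum_{w_B\ge w}w_B\ge1/2$. Then
$$\sum_{w_B\ge w_*}w_B\ge\tfrac12,\qquad \sum_{w_B\le w_*}w_B>\tfrac12,\qquad w_*\ge\frac1{2k}. \tag{2}$$
The algorithm takes a number $d$ with $1/w_*\le d\le2k$. The choice $d=2k$ is always valid.

**Standing ranges.** We assume $n\ge3$ and
$$s\le n^{0.99},\qquad 1\le\lambda\le\min(\sqrt s,\,2\log n),\qquad 2^{-n}\le\epsilon\le\tfrac12,$$
where $\lambda$ is a confidence parameter. The first condition includes the whole compressive range $s^2\log n\le n$. It implies $\log^3n\le Cn/s$, which we use freely. Since $s$ is only an upper bound on the sparsity, it may be increased to allow a larger $\lambda$.

**The sieve.** The following routine estimates a sparse mean vector. Put $L=\lceil\log_2(5\log n)\rceil$.

> **Algorithm 1: Sieve$(J,r)$.**
>
> *Input:* disjoint batches $I_0,\dots,I_L$ of pairs $(h_i,g_i)\in\mathbb R^n\times\mathbb R$, with $|I_\ell|=m_\ell:=2^\ell r$. Write $\mu^{(\ell)}=m_\ell^{-1}\sum_{i\in I_\ell}g_ih_i$.
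>
> For $\ell=0,\dots,L$, compute $\mu_j^{(\ell)}$ only for the indices $j\in J$ not yet deleted. Delete $j$ if $|\mu_j^{(\ell)}|\le2^{(\ell+1)/2}\|g_{I_\ell}\|/m_\ell$.
>
> *Output:* $\hat\mu$, equal to $\mu^{(L)}$ on the surviving indices and zero elsewhere.

The batches contain at most $20r\log n$ pairs in total.

**Lemma III.1.** *Let $U\subseteq J$ and $K\ge\max(1,|U|)$.*

*(a) Suppose the entries $h_{ij}$, $j\in J\setminus U$, are i.i.d. standard Gaussian and independent of the weights $g_i$. With probability at least $1-Cn^{-3}$, no index outside $U$ survives and the time is $O(r(|J|+K\log^2n))$.*

*(b) Suppose no index outside $U$ survives. Let $\mu$ be supported in $U$, and suppose $\|g_{I_\ell}\|\le G\sqrt{m_\ell}$ and $\|\mu_U^{(\ell)}-\mu\|\le\varepsilon_\ell$ for all $\ell$. Then*
$$\|\hat\mu-\mu\|^2\le4G^2K/r+2\sum_\ell\varepsilon_\ell^2.$$

The proof is in Appendix E.

## IV. Compressive phase retrieval

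SiPR has an initialization stage (Algorithms 2 and 3) and a descent stage (Algorithm 4). We state the algorithms for general $b$. The theorems of this section take $b=1$ and, except in Section IV-D, $d=2s$. A row is *fresh* if no earlier step has used it.

### A. Initialization

Given an estimate $\phi$ of $\|x^*\|$, put $f(y)=-\cos(y/\phi)$. For a block $B$ and a batch $I$ of rows, define
$$M=\frac1{|I|}\sum_{i\in I}f(y_i)\,(a_{iB}a_{iB}^\top-\mathrm{Id}_b).$$
A *probe* of $B$ runs $C\log2b$ power iterations on $M$ from a new Gaussian vector, without forming $M$. It returns the resulting unit vector $v$ and the *score* $v^\top Mv$. For $b=1$, the score is a weighted marginal of one column.

> **Algorithm 2: Seed.**
>
> 1. Let $\phi$ be $\sqrt{\pi/2}$ times the mean of $C\log n$ fresh measurements. Set $\mathcal V=\emptyset$.
> 2. For each $p\in\{1,2,4,\dots\}$ with $p\le d$, set $\eta_p=p^{-3/4}d^{-1/4}/260$ and do the following.
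>    - Sample each block independently with probability $\pi_p=\min(1,\lambda/p)$.
>    - Run rounds $\ell=0,1,\dots$, ending with the first $\ell$ for which $\lambda2^\ell\ge3\log n$. In round $\ell$, take $2\lceil4\lambda2^\ell\rceil+1$ fresh batches of $Cb/\eta_p^2$ rows. Probe every remaining block on each batch. Delete the blocks whose median score is at most $\eta_p$.
>    - If any block remains, choose the one with the largest final median. Add its last-round probe vectors to $\mathcal V$.
> 3. On $Cd^2\log n$ fresh rows, compute the average $Z(v)$ of $f(y_i)(\langle a_i,v\rangle^2-1)$ for each $v\in\mathcal V$.
>
> *Output:* $\phi$, a maximizer $v^0$ of $Z$, its block $B_0$, and $E_0=Z(v^0)/2$.

The next step filters the rows. Given a unit vector $v$ and a number $\tau\ge1$, put $u_i=\langle a_i,v\rangle$. We use one of two filters. Each comes with an exponent $\beta$ and an oversampling factor $R$.

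- **Clean filter** (no noise, $\beta=2$, $R=1$). Accept row $i$ if $u_i\ge0$ and $y_i\ge\tau\phi$. Its weight is $g_i=1$.
- **Robust filter** ($\beta=1$, any $R\ge1$). Accept row $i$ if $\tau\le u_i\le\tau+1$. Its weight is $g_i=y_i$.

> **Algorithm 3: Growth.**
>
> For $t\ge1$, set $q_t=\min(1,80\lambda2^tE_0)$ and $E_t=q_t/9$. Let $T$ be the first $t$ with $q_t=1$. Draw independent uniform labels $\omega_j\in[0,1]$, and put $J_t=B_0\cup\{j:\omega_j\le q_t\}$.
>
> For $t=1,\dots,T$, with $v=v^{t-1}$:
>
> 1. Set
> $$\tau_t^2=\max\Big\{1,\ \min\Big(\tfrac t2+\log R,\ E_{t-1}^{-1/2},\ \tfrac12\log\tfrac ns\Big)\Big\},\qquad r_t=\frac{C_1s}{E_{t-1}\tau_t^{2\beta}}.$$
> 2. Filter $C_2r_te^{\tau_t^2}\log n$ fresh rows using $(v,\tau_t)$.
> 3. Run Sieve$(J_t,r_t)$ on the first accepted rows, with $h_i=a_i-u_iv$, to obtain $\hat\mu$.
> 4. Let $\hat w$ be the normalized projection of $\hat\mu$ onto $v^\perp$, or $0$ if that projection vanishes. Set $v^t=(v+\hat w)/\|v+\hat w\|$.
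>
> *Output:* $x^0=\frac23\phi v^T$.

**Theorem IV.1.** *Let $x^*$ be $s$-sparse, and suppose $m\ge Cs^2\log n$ noiseless measurements are given. Algorithms 2 and 3, with the clean filter, run in time $O(\lambda^2sn)$. With probability at least $1-Ce^{-\lambda}$, their output is supported in $S$ and satisfies*
$$\mathrm{dist}(x^0,x^*)\le\tfrac34\|x^*\|.$$

The proof is in Appendices A and B. It shows that $\langle v^0,x^*\rangle^2\ge w_*\|x^*\|^2/10$, and then that $\langle v^t,x^*\rangle^2\ge E_t\|x^*\|^2$ for each $t$.

### B. Descent to optimal solution

> **Algorithm 4: Descent.**
>
> Set $r=C_3s$, and fix one collection of fresh batches $I_0,\dots,I_L$. For $t=0,\dots,t_0-1$:
>
> 1. On these batches, set $h_i=a_i$ and $g_i=\mathrm{sign}(\langle a_i,x^t\rangle)\,y_i-\langle a_i,x^t\rangle$.
> 2. Set $x^{t+1}=x^t+\text{Sieve}([n],r)$.

**Theorem IV.2.** *Let the noise level be $\sigma\le10^{-3}$, and let $t_0\le2n$. Suppose $x^0$ is supported in $S$, is independent of the batches, and satisfies $\mathrm{dist}(x^0,x^*)\le\frac34\|x^*\|$. Algorithm 4 uses $O(s\log n)$ rows in total and $O(sn)$ time per iteration. With probability at least $1-Ce^{-\lambda}$, every iterate is supported in $S$ and*
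$$\mathrm{dist}(x^{t+1},x^*)\le\tfrac23\,\mathrm{dist}(x^t,x^*)+2\sigma\|x^*\|,\qquad t<t_0.$$

The proof is in Appendix C. Taking $t_0=\lceil\log_{3/2}(1/\epsilon)\rceil$ and combining the two theorems gives our main result.

**Theorem IV.3.** *Let $x^*$ be any $s$-sparse signal. From $m\ge Cs^2\log n$ noiseless Gaussian measurements, SiPR returns $\hat x$ with $\mathrm{dist}(\hat x,x^*)\le\epsilon\|x^*\|$, with probability at least $1-Ce^{-\lambda}$. Its running time is*
$$O\big(sn\,(\lambda^2+\log(1/\epsilon))\big).$$

A large constant $\lambda$ gives success probability $0.99$. For $m\asymp s^2\log n$, the failure probability $O(1/m)$ of [1] corresponds to $\lambda=\log m$. This value is allowed for large $n$ once $s\ge C(\log\log n)^2$.

### C. Robustness to noise

**Theorem IV.4.** *Let the noise level be $\sigma\le10^{-3}$, let $R\ge1$, and let $m\ge CRs^2\log n$. With probability at least $1-Ce^{-\lambda}$, SiPR with the robust filter returns $\hat x$ with*
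$$\mathrm{dist}(\hat x,x^*)\le(\epsilon+6\sigma)\|x^*\|.$$
*Its running time is*
$$O\Big(sn\Big[\lambda^2+\log\Big(2+\frac{\log2s}{1+\log R}\Big)+\log\frac1\epsilon\Big]\Big).$$

This follows from Proposition B.2 and Theorem IV.2. The middle term is of order $\log\log s$ for $R=1$ and is bounded for $R=s^{0.01}$. The factor $sn$ cannot be improved.

**Theorem IV.5.** *Let $n\ge8s$ and $\sigma>0$, and let $m$ be arbitrary. Let the noise have the Laplace density $\sigma^{-1}e^{-2|t|/\sigma}$, which has level $\sigma$ for unit signals. Consider a randomized algorithm that sees all of $y$ and adaptively reads at most $Q$ entries of $A$. Suppose that for every unit $s$-sparse $x^*$ it achieves $\mathrm{dist}(\hat x,x^*)\le1/4$ with probability at least $2/3$. Then*
$$Q\ge\sigma^2sn/96.$$

The proof is in Appendix D and places no limit on computation. Thus, at noise level $10^{-3}$ and with $m\ge Cs^{2.01}\log n$, recovery to relative error $1/4$ has time complexity $\Theta(sn)$.

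### D. Sparse signals with power-law decay

**Theorem IV.6.** *Suppose the sorted coefficients satisfy $x_{(j)}^{*2}\le K_0j^{-\alpha}\|x^*\|^2$, with $\alpha>1$ and $K_0$ known. For a suitable $d$, the conclusion of Theorem IV.3 holds with $m\ge C(\alpha,K_0)\,s\log n$.*

*Proof.* By (2),
$$\frac12<\int_0^\infty\min(w_*,K_0t^{-\alpha})\,dt=\frac{\alpha}{\alpha-1}K_0^{1/\alpha}w_*^{1-1/\alpha}.$$
So $1/w_*$ is at most a known constant. Let $d$ be the smaller of that constant and $2s$, and apply Proposition B.2 and Theorem IV.2. ∎

## V. Block-sparse phase retrieval

With blocks, the seed is a direction inside a whole block. Its squared correlation with the normalized signal is at least $1/(20k)$, so the growth step needs fewer rows.

**Theorem V.1.** *Let $x^*$ be supported on $k$ blocks of length $b$, and let $m\ge Cks\log n$ noiseless measurements be given. With probability at least $1-Ce^{-\lambda}$, SiPR with $d=2k$ achieves $\mathrm{dist}(\hat x,x^*)\le\epsilon\|x^*\|$. Its running time is*
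$$O\big(sn\,(\lambda^2\log2b+\log(1/\epsilon))\big).$$

This follows from Proposition B.2 and Theorem IV.2, whose proof does not depend on $b$. The factor $\log2b$ comes only from the power iterations.

## VI. Discussion

A quadratic number of measurements does not force a quadratic running time. Many rows are needed only while little is known about the signal, and at that stage few columns have to be examined.

Our lower bound needs noise, and we do not know the optimal running time for exact data. We also do not know whether the factor $\log\log s$ is necessary in the noisy case when $m\asymp s^2\log n$. Like the initialization guarantee of [1], ours holds for each fixed signal, not for all signals simultaneously. The constants are not optimized, and we make no claim about practical performance.

## Appendix A: The seed

The algorithms commute with scaling, so in all appendices we write $x=x^*$ and assume $\|x\|=1$. In Appendices A–C we assume $\sigma\le10^{-3}$. A step that uses fresh rows is analyzed conditionally on the earlier steps. The standard facts (F1)–(F5) are listed in Appendix E.

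We have $\mathbb E|e|\le\sigma$ and $\|y\|_{\psi_1}\le C$. By (F1), $|\phi-1|\le0.01$ with probability at least $1-2n^{-2}$. Fix such a $\phi$. Put $z=\langle a,x\rangle$ and split $a$ into its components along $x$ and $x^\perp$. This gives
$$\mathbb E\,f(y)(aa^\top-\mathrm{Id})=\gamma xx^\top,\qquad \gamma=\mathbb E\,f(y)(z^2-1). \tag{3}$$
For $\phi=1$ and $e=0$, we have $\gamma=-\mathbb E[(z^2-1)\cos z]=e^{-1/2}$. In general $\big|y/\phi-|z|\big|\le0.011|z|+1.02|e|$, which changes $\gamma$ by less than $0.02$. Hence $1/2\le\gamma\le1$.

Call a probe of $B$ at scale $p$ *good* if its score is within $\eta_p$ of both $\gamma w_B$ and $\gamma\langle v,x\rangle^2$.

**Lemma A.1.** *A probe is good with probability at least $3/4$, and takes time $O(b^2\eta_p^{-2}\log2b)$.*

*Proof.* Put $\eta'=\eta_p/4$. Since $|f|\le1$, each fixed unit quadratic form of $M$ is an average of variables with $\psi_1$-norm at most $C$. Apply (F1) on a $1/4$-net of size $9^b$. With probability at least $7/8$,
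$$\|M-\gamma x_Bx_B^\top\|\le\eta'.$$
On this event the score is within $\eta'$ of $\gamma\langle v,x\rangle^2\in[0,\gamma w_B]$. If $\gamma w_B\le3\eta'$, the probe is therefore good.

Otherwise, by Weyl's inequality, the top eigenvalue $\nu$ of $M$ satisfies $\nu\ge2\eta'$ and $|\nu-\gamma w_B|\le\eta'$. All other eigenvalues have modulus at most $\eta'$. With probability at least $7/8$, the starting vector has squared cosine at least $c/b$ with the top eigenvector. After $j=\lceil C\log2b\rceil$ iterations,
$$0\le\nu-v^\top Mv\le2\nu\,(b/c)\,(\eta'/\nu)^{2j}\le\eta',$$
so the probe is good. Each multiplication by $M$ takes time $O(b\cdot b/\eta_p^2)$. ∎

**Lemma A.2.** *Algorithm 2 uses $O(sd\log n)$ rows and $O(\lambda^2sn\log2b)$ time. With probability at least $1-Ce^{-\lambda}$,*
$$|\phi-1|\le0.01,\qquad B_0\subseteq S,\qquad w_*/10\le E_0\le\langle v^0,x\rangle^2.$$

*Proof.* **A useful scale.** Sort the weights as $w_{(1)}\ge w_{(2)}\ge\cdots$. Let $P$ be the number of weights that are at least $w_*$, so $P\le d$. With $p$ ranging over powers of two, (2) gives $\sum_{p\le P}p\,w_{(p)}\ge1/2$. On the other hand,
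$$\sum_{p\le P}20p\,\eta_p=\frac1{13}\sum_{p\le P}(p/d)^{1/4}\le\frac1{13(1-2^{-1/4})}<\frac12.$$
So some $p\le P$ has $w_{(p)}\ge\max(w_*,20\eta_p)$. Fix this $p$. With probability at least $1-e^{-\lambda}$, its sample contains one of the $p$ heaviest blocks. Call that block $B^*$. Then $\gamma w_{B^*}\ge10\eta_p$.

**Elimination.** For a given block, the probes in a round are independent. By Hoeffding's inequality, a majority of them are good in round $\ell$, except with probability $e^{-\lambda2^\ell}$. When this happens, the median is within $\eta_p$ of $\gamma w_B$.

Hence, except with probability $Ce^{-\lambda}+n^{-2}$, the block $B^*$ is never deleted and every block in the last round has a good majority. The chosen block $B$ then satisfies $\gamma w_B\ge\gamma w_{B^*}-2\eta_p$. Any of its good probes supplies a vector $v\in\mathcal V$ with
$$\gamma\langle v,x\rangle^2\ge\gamma w_{B^*}-4\eta_p\ge0.6\,\gamma w_{B^*}\ge0.3\,w_*.$$

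**Selection.** We have $|\mathcal V|\le C\log^2n$. By (3) and (F1), with probability at least $1-n^{-2}$,
$$|Z(v)-\gamma\langle v,x\rangle^2|\le\frac1{10d}\le0.1\,w_*\qquad\text{for all }v\in\mathcal V.$$
Thus $Z(v^0)\ge0.2\,w_*$ and $\langle v^0,x\rangle^2\ge Z(v^0)-0.1\,w_*\ge Z(v^0)/2$. In particular $x_{B_0}\ne0$, so $B_0\subseteq S$.

**Rows.** Each scale uses $O(\log n)$ batches. Together with steps 1 and 3, the total is $O(b\log n\sum_p\eta_p^{-2})=O(bd^2\log n)$. Finally, $bd\le2s$.

**Time.** At scale $p$, at most $4\pi_pn/b$ blocks are sampled, and at most $4\pi_pk$ of them lie in $S$. This is certain if $\pi_p=1$. Otherwise, by (F3), it fails with probability at most $2e^{-2\pi_pk}\le2e^{-\lambda d/p}$. These probabilities sum to at most $Ce^{-\lambda}$.

Round $0$ makes $O(\lambda\pi_pn/b)$ probes. The blocks in $S$ receive $O(\pi_pk\log n)=O(\pi_pn/b)$ probes in all. Summed over scales, these two contributions cost at most
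$$C\sum_p\frac{\lambda^2n}{bp}\,b^2p^{3/2}d^{1/2}\log2b\le C\lambda^2nbd\log2b\le C\lambda^2sn\log2b. \tag{4}$$
A block outside $S$ survives round $\ell$ with probability at most $e^{-\lambda2^\ell}$. Its expected number of probes after round $0$ is therefore $O(\lambda e^{-\lambda})$. By Markov's inequality, the total cost of all such probes exceeds (4) with probability at most $Ce^{-\lambda}$.

Sampling the blocks takes time $O(n\log2d)$, and step 3 takes time $O(bd^2\log^3n)$. Both are $O(sn)$. ∎

## Appendix B: Growth

Replacing $x$ by $-x$ if necessary, assume $\langle v^0,x\rangle>0$. We first analyze one step.

**Lemma B.1.** *Fix $J$ and $q\le1$. Put $U=J\cap S$ and $K=4qs$. Suppose $K\ge\max(1,|U|)$ and $\|x_J\|^2\ge q/4$. Let $v$ be a unit vector supported in $U$, and suppose*
$$\rho:=\langle v,x\rangle\ge\sqrt E>0,\qquad 1\le\tau^2\le E^{-1/2},\qquad r\ge C_1s/(E\tau^{2\beta}).$$
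*Apply steps 3 and 4 of Algorithm 3 to i.i.d. accepted rows. The resulting vector $v^+$ is supported in $U$ and satisfies*
$$\langle v^+,x\rangle\ge(\|x_J\|-0.02\sqrt q)/\sqrt2.$$
*The failure probability is at most $C(n^{-3}+e^{-K/\tau^2})$ for the clean filter, and $C(n^{-3}+e^{-K}+e^{-\sqrt r})$ for the robust filter.*

*Proof.* Acceptance and weights depend only on $a_S$ and $e$, and $h_j=a_j$ for $j\notin S$. So Lemma III.1(a) gives the claim about the support. If $\rho=1$, the correlation bound is immediate.

Otherwise write $x=\rho v+\bar\rho w$, where $\bar\rho=\sqrt{1-\rho^2}$ and $w\perp v$ is a unit vector. Put $u=\langle a,v\rangle$, $\zeta=\langle a,w\rangle$ and $z=\rho u+\bar\rho\zeta$. Then $h=\zeta w+h'$, where $h'$ is standard Gaussian on $\{v,w\}^\perp$ and independent of $(u,\zeta,e)$. This remains true after filtering. With $\mathbb E'$ denoting expectation given acceptance,
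$$\mu:=\mathbb E'[g\,h_J]=\kappa\,(x_J-\rho v),\qquad \kappa=\mathbb E'[g\zeta]/\bar\rho.$$
The vector $\mu$ is supported in $U$ and orthogonal to $v$.

Put $K_\ell=(\ell+1)K$. Since $r\ge C_1s$, we have $K_\ell\le m_\ell$. For each filter we find $G>0$ such that
$$\kappa\ge\tfrac14G\sqrt E\,\tau^\beta, \tag{5}$$
and such that, with the stated probability, for all $\ell$,
$$\|g_{I_\ell}\|\le CG\sqrt{m_\ell},\qquad \Big|\frac1{m_\ell}\sum_{i\in I_\ell}g_i\zeta_i-\mathbb E'[g\zeta]\Big|\le CG\sqrt{K_\ell/m_\ell}. \tag{6}$$
We use the inequality $2\Phi(t)-1\ge\frac23\min(1,t)$ for $t\ge0$.

**Clean filter.** Take $G=1$ and put $\tau'=\tau\phi$. By the symmetry $a\mapsto-a$, the acceptance probability is $1-\Phi(\tau')\ge ce^{-\tau^2}$. Before filtering,
$$\mathbb E\big[\zeta\,\mathbf 1\{|z|\ge\tau'\}\mid u\big]=\varphi\Big(\frac{\tau'-\rho u}{\bar\rho}\Big)-\varphi\Big(\frac{\tau'+\rho u}{\bar\rho}\Big).$$
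Integrate against $\varphi(u)$ over $u\ge0$, using the identity $\varphi(u)\varphi(\frac{\tau'\mp\rho u}{\bar\rho})=\varphi(\tau')\varphi(\frac{u\mp\rho\tau'}{\bar\rho})$. This gives
$$\kappa=\frac{\varphi(\tau')}{1-\Phi(\tau')}\Big(2\Phi\Big(\frac{\rho\tau'}{\bar\rho}\Big)-1\Big)\ge\tfrac23\tau'\min(1,\rho\tau')\ge\tfrac12\sqrt E\,\tau^2,$$
where the last step uses $\sqrt E\tau\le1$. This proves (5).

Next, $\mathbb E'e^{\zeta^2/4}\le Ce^{\tau^2}$. By Jensen's inequality, the conditional $\psi_2$-norm of $\zeta$ is at most $C\tau$. Fact (F1) with $t=K_\ell/\tau^2$, summed over $\ell$, proves (6).

**Robust filter.** Take $G=1+\rho\tau$. The acceptance probability is at least $\varphi(\tau+1)\ge ce^{-\tau^2}$, and filtering does not affect $(\zeta,e)$. Gaussian integration by parts in $\zeta$ gives
$$\kappa=\mathbb E'\,\mathrm{sign}(z)=\mathbb E'[2\Phi(\rho u/\bar\rho)-1]\ge\tfrac12\min(1,\rho\tau).$$
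Since $\sqrt E\tau^2\le1$,
$$\frac\kappa G\ge\frac14\min\Big(\rho\tau,\frac1{\rho\tau}\Big)\ge\frac14\min\Big(\sqrt E\tau,\frac1\tau\Big)=\frac14\sqrt E\,\tau.$$
This proves (5).

Accepted rows satisfy $|z|\le G+|\zeta|$. So (F2) and Lemma E.1 give the first bound in (6), together with $\|e_{I_\ell}\|\le C\sqrt{m_\ell}$, except with probability $Ce^{-\sqrt{m_\ell}}$. For the second bound, apply (F1) with $t=K_\ell$ to $|z|\zeta$, whose $\psi_1$-norm is at most $CG$. The remaining sum $\sum e_i\zeta_i$ is $N(0,\|e_{I_\ell}\|^2)$ given $e$. It is thus at most $C\sqrt{m_\ell K_\ell}$ in modulus, except with probability $2e^{-K_\ell}$. Summing over $\ell$ proves (6).

**Conclusion.** Given the weights, $\sum_{I_\ell}g_ih_i'$ is Gaussian with covariance at most $\|g_{I_\ell}\|^2\mathrm{Id}$. By (F2), its restriction to $U$ has norm at most $3\|g_{I_\ell}\|\sqrt{K_\ell}$, except with probability $e^{-K_\ell}$. Together with (6), this gives $\|\mu_U^{(\ell)}-\mu\|\le CG\sqrt{K_\ell/m_\ell}$.

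Now $\sum_\ell K_\ell/m_\ell\le4K/r$. For large $C_1$, Lemma III.1(b) and (5) therefore yield
$$\|\hat\mu-\mu\|\le CG\sqrt{K/r}\le0.01\,\kappa\sqrt q.$$
The projection $\tilde\mu$ of $\hat\mu$ onto $v^\perp$ obeys the same bound. Because $\hat w$ is supported in $J$ and orthogonal to $v$,
$$\kappa\langle\hat w,x\rangle=\langle\hat w,\mu\rangle\ge\|\tilde\mu\|-0.01\,\kappa\sqrt q\ge\kappa\Big(\sqrt{\|x_J\|^2-\rho^2}-0.02\sqrt q\Big).$$
Hence $\langle v+\hat w,x\rangle\ge\|x_J\|-0.02\sqrt q>0$. Since $\|v+\hat w\|\le\sqrt2$, the lemma follows. ∎

**Proposition B.2.** *Let $\Gamma=1$ for the clean filter, and $\Gamma=\log(2+\frac{\log d}{1+\log R})$ for the robust filter. Algorithms 2 and 3 use $O(Rsd\log n)$ rows and time $O(sn(\lambda^2\log2b+\Gamma))$. With probability at least $1-Ce^{-\lambda}$, their output is supported in $S$ and satisfies $\mathrm{dist}(x^0,x)\le3/4$.*

*Proof.* Condition on the event of Lemma A.2. For $1\le t<T$,
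$$q_t\ge8\lambda2^tw_*,\qquad q_ts\ge4\lambda2^tb. \tag{7}$$
It follows that $T\le1+\log_2d$ and that, for all $1\le t\le T$,
$$E_{t-1}\ge c\,2^t/d,\qquad 4q_ts\ge\lambda2^t.$$
For $t=T$, the last inequality comes from (7) at $T-1$, or from $s\ge\lambda$ if $T=1$. Also, $E_{t-1}\le2^{t-T}$ for $2\le t\le T$.

**The column sets.** We claim that, for all $t$,
$$|J_t|\le4q_tn,\qquad |J_t\cap S|\le4q_ts,\qquad \|x_{J_t}\|^2\ge q_t/4.$$
This is trivial for $t=T$. For $t<T$, (F3) and $b\le q_ts$ show that each of the first two bounds fails with probability at most $e^{-q_ts}$.

By (2), the coordinates with $x_j^2\le w_*$ carry at least half the energy. Apply (F3) to the sum of $x_j^2\mathbf 1\{\omega_j\le q_t\}/w_*$ over these coordinates. The third bound then fails with probability at most $e^{-q_t/(16w_*)}$. By (7), all these probabilities sum to at most $Ce^{-\lambda}$. Fix sets satisfying the claim.

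**Accuracy.** Both filters accept with probability at least $ce^{-\tau_t^2}$. For large $C_2$, (F3) shows that step 2 fills the batches except with probability $n^{-3}$. The accepted rows are then i.i.d. from the conditional law.

Apply Lemma B.1 inductively with $E=E_{t-1}$, using that the sets $J_t$ are nested. It gives
$$\langle v^t,x\rangle\ge0.48\sqrt{q_t/2}\ge\sqrt{E_t}.$$
For the clean filter, $\tau_t^2\le t$, so step $t$ fails with probability at most $C(n^{-3}+e^{-\lambda2^t/t})$. For the robust filter, we use in addition $\sqrt{r_t}\ge\lambda E_{t-1}^{-1/4}$. In both cases the failure probabilities sum to at most $Ce^{-\lambda}$.

Since $J_T=[n]$, the last step gives $\langle v^T,x\rangle\ge0.98/\sqrt2>2/3$. Therefore
$$\|x^0-x\|^2\le\tfrac59+\tfrac49(\phi-1)^2<\tfrac9{16}.$$

**Rows.** We have $e^{\tau_t^2}\le e\cdot\min(Re^{t/2},\sqrt{n/s})$ and $r_t\le Csd\,2^{-t}$. The number of rows is thus at most
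$$CRsd\log n\sum_t(\sqrt e/2)^t=O(Rsd\log n).$$

**Time.** Filtering a row takes time $O(q_ts)$. So step 2 takes time $O(r_tq_ts\sqrt{n/s}\log n)=O(r_tq_tn)$. By Lemma III.1(a), steps 3 and 4 obey the same bound. Moreover,
$$r_tq_tn\le Csn\,\frac{q_t}{E_{t-1}}\,\tau_t^{-2\beta},$$
where $q_1/E_0\le160\lambda$ and $q_t/E_{t-1}\le18$ for $t\ge2$. Finally,
$$\sum_{t\le T}\tau_t^{-2\beta}\le\sum_{t\le T}\Big(\frac t2+\log R\Big)^{-\beta}+\sum_{t\le T}E_{t-1}^{\beta/2}+T\Big(\frac2{\log(n/s)}\Big)^\beta.$$
The last two terms are $O(1)$. The first is $O(1)$ for $\beta=2$. For $\beta=1$, it is at most $2+2\log(1+\frac{T}{1+2\log R})=O(\Gamma)$.

Forming the sets $J_t$ takes time $O(nT)=O(sn)$. Adding the costs in Lemma A.2 completes the proof. ∎

Theorem IV.1 is the case $b=1$, $d=2s$, with the clean filter.

## Appendix C: Descent

For a nonzero vector $z$ supported in $S$, put
$$g_z=\mathrm{sign}(\langle a,z\rangle)\,y-\langle a,z\rangle,\qquad \mu(z)=\mathbb E[g_za],\qquad D=\|z-x\|.$$
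The vector $\mu(z)$ is supported in $S$, and
$$|g_z|=\big|y-|\langle a,z\rangle|\big|\le|\langle a,z-x\rangle|+|e|. \tag{8}$$

**Lemma C.1.** *If $D\le3/4$, then $\|z+\mu(z)-x\|\le0.6D+\sigma$.*

*Proof.* We have $z+\mu(z)=\mathbb E[a\,\mathrm{sign}(\langle a,z\rangle)\,y]$. The noise contributes at most $\sigma$ in norm. The noiseless part equals $x-2\mathbb E[a\langle a,x\rangle\mathbf 1_W]$, where $W$ is the event that $\langle a,z\rangle$ and $\langle a,x\rangle$ have different signs.

Let $\theta$ be the angle between $z$ and $x$. Only the component of $a$ in their plane contributes, and there $W$ is a double wedge of angle $\theta$ bordering $x^\perp$. Polar coordinates give
$$2\big\|\mathbb E[a\langle a,x\rangle\mathbf 1_W]\big\|\le\frac4\pi\int_0^\theta\sin t\,dt=\frac4\pi\cdot\frac{\sin^2\theta}{1+\cos\theta}.$$
Here $\sin\theta\le D\le3/4$ and $\cos\theta\ge0.66$, so the right side is at most $0.6D$. ∎

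The sieve can lose coordinates in every round. We therefore need a uniform error bound that decays with the batch size.

**Lemma C.2.** *Take $N\ge s$ rows. With probability at least $1-Ce^{-\sqrt N}$, every nonzero $z$ supported in $S$ satisfies*
$$\Big(\sum_ig_{z,i}^2\Big)^{1/2}\le C\sqrt N\,(D+\sigma),\qquad \Big\|\frac1N\sum_ig_{z,i}a_{iS}-\mu(z)\Big\|\le C\Big(\frac sN\Big)^{1/12}(D+\sigma).$$

*Proof.* The first bound follows from (8), (F2) and Lemma E.1.

For the second, put $\Delta=(s/N)^{1/4}$. Let $P$ and $P_N$ denote true and empirical averages. Consider the functions $F=g_z\langle a,w\rangle$, where $z$ and $w$ are supported in $S$. The set $\{F>t\}$ is a Boolean combination of three polynomial inequalities of bounded degree, with the $2s+1$ parameters $(z,w,t)$. By (F4), with probability at least $1-e^{-\sqrt N}$,
$$\sup_{z,w,t}|P_N(F>t)-P(F>t)|\le C\Delta. \tag{9}$$

Fix a large constant $C'$. There are at most $\exp(C\Delta N\log(e/\Delta))$ row sets $I$ with $|I|\le C'\Delta N$. Note that $\Delta N\ge\max(s,\sqrt N)$. By (F2) and a union bound, with probability at least $1-e^{-\sqrt N}$, all these sets satisfy
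$$\|A_{I,S}\|\le C\sqrt{N\Delta\log(e/\Delta)}\le C\sqrt N\,\Delta^{1/3}. \tag{10}$$

If $D+\sigma=0$, then $g_z=0$ and there is nothing to prove. Otherwise take any $w$ with $\|w\|=1/(D+\sigma)$. By (8), $PF^2\le C$. Let $\bar F$ be $F$ clipped to $[-H,H]$, where $H=\Delta^{-1/2}$. Integrating (9) over $t\in[-H,H]$ gives $|(P_N-P)\bar F|\le C\Delta^{1/2}$. Also, $P|F-\bar F|\le PF^2/H\le C\Delta^{1/2}$.

By Markov's inequality and (9) applied to $\pm F$, the set $I=\{i:|F_i|>H\}$ has size at most $C'\Delta N$. Cauchy–Schwarz, the first bound and (10) now give
$$P_N|F-\bar F|\le\frac1N\Big(\sum_ig_{z,i}^2\Big)^{1/2}\|A_{I,S}\|\,\|w\|\le C\Delta^{1/3}.$$
Thus $|(P_N-P)F|\le C\Delta^{1/3}$. Taking the supremum over $w$ proves the second bound. ∎

**Proof of Theorem IV.2.** Choose the sign of $x$ so that $\|x^0-x\|\le3/4$. First consider the *restricted* iteration, which calls Sieve$(S,r)$ in place of Sieve$([n],r)$.

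Lemma C.2 holds for all batches, except with probability $\sum_\ell Ce^{-\sqrt{m_\ell}}\le Ce^{-\lambda}$. On this event, Lemma III.1(b) shows that at every current point $z$,
$$\|\hat\mu-\mu(z)\|^2\le C\Big[\frac sr+\sum_\ell\Big(\frac{s}{2^\ell r}\Big)^{1/6}\Big](D+\sigma)^2\le\frac{(D+\sigma)^2}{400},$$
provided $C_3$ is large. If $D\le3/4$, Lemma C.1 then gives
$$\|z+\hat\mu-x\|\le\tfrac23D+2\sigma\le\tfrac34.$$
By induction, the restricted iterates satisfy the claimed recursion.

The weights in the restricted iteration depend only on $x^0$, the columns in $S$, and the noise. They are independent of all other columns. Apply Lemma III.1(a) to the weights of each of the $t_0\le2n$ iterations, with $J=[n]$ and $U=S$. With probability at least $1-Cn^{-2}$, no index outside $S$ survives in any of them.

The sieve treats each coordinate separately. By induction, the actual iterates therefore equal the restricted ones. Each iteration takes time $O(s^2\log n)$ for the weights and $O(s(n+s\log^2n))$ for the sieve. Both are $O(sn)$. ∎

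## Appendix D: The lower bound

**Proof of Theorem IV.5.** Draw a uniform set $S_0$ of size $s-1$ and a uniform index $j\notin S_0$. We compare two experiments.

- Under $P_1$, the data follow (1) with $x=s^{-1/2}\mathbf 1_{S_0\cup\{j\}}$.
- Under $P_0$, the measurements are formed in the same way, except that column $j$ is replaced by an independent Gaussian copy. The algorithm reads the original matrix.

Let $\hat S$ index the $s$ largest magnitudes of $\hat x$, and put $H=\lfloor\sigma^2s/16\rfloor$. Let $\mathcal E$ be the event that $j\in\hat S$ or that more than $H$ distinct entries of column $j$ are read.

**The event under $P_1$.** Pair each support index $l$ missed by $\hat S$ with a distinct non-support index in $\hat S$. Each pair contributes at least $(s^{-1/2}-|\hat x_l|)^2+|\hat x_l|^2\ge1/(2s)$ to the squared error. A successful output thus misses at most $s/8$ indices. Given the support and the data, $j$ is uniform on the support. So
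$$P_1(\mathcal E)\ge\tfrac23\cdot\tfrac78=\tfrac7{12}.$$

**The event under $P_0$.** Given $S_0$, the data are independent of $j$. At most $Q/(H+1)$ columns have more than $H$ entries read. Hence
$$P_0(\mathcal E)\le\frac{s+Q/(H+1)}{n-s}.$$

**Comparison.** Condition on $S_0$, $j$, $y$, all columns other than $j$, and the algorithm's randomness. These have the same joint law in both experiments. Under $P_0$, the entries of column $j$ are then i.i.d. standard Gaussian. Under $P_1$ they are independent, and the $i$th has density proportional to
$$\varphi(t)\exp\Big(-\frac2\sigma\Big|\,y_i-|c_i+t/\sqrt s|\,\Big|\Big),\qquad c_i=s^{-1/2}\sum_{l\in S_0}a_{il}.$$
The exponent is $2/(\sigma\sqrt s)$-Lipschitz in $t$, whatever $y_i$ and $c_i$ are. By (F5), each entry has relative entropy at most $2/(\sigma^2s)$ with respect to $N(0,1)$.

The event $\mathcal E$ is determined by the conditioning and by at most $H$ adaptively chosen entries of column $j$. By the chain rule, these entries have relative entropy at most $2H/(\sigma^2s)\le1/8$. Pinsker's inequality gives $P_1(\mathcal E)-P_0(\mathcal E)\le1/4$, so $P_0(\mathcal E)\ge1/3$. Therefore
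$$Q\ge(H+1)\,\frac{n-4s}3\ge\frac{\sigma^2s}{16}\cdot\frac n6.\qquad∎$$

## Appendix E: Supplementary theorems

We use the following standard facts [24], [26].

**(F1)** Let $N$ i.i.d. variables have $\psi_1$-norm at most $G$, and let $0<t\le N$. Their average is within $CG\sqrt{t/N}$ of its mean with probability at least $1-2e^{-t}$. Under a $\psi_2$-norm bound, this holds for all $t>0$.

**(F2)** Each of the following holds with probability at least $1-e^{-t}$. An $N\times s$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt s+\sqrt{2t}$. A centered Gaussian vector in at most $K$ dimensions, with covariance at most $\mathrm{Id}$, has norm at most $\sqrt K+\sqrt{2t}$.

**(F3)** A sum $X$ of independent $[0,1]$-valued variables satisfies $P(X\ge2\mathbb EX+t)\le e^{-t}$ and $P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$.

**(F4)** Suppose a class of sets with $p$ real parameters is defined by a fixed Boolean combination of boundedly many polynomial inequalities of bounded degree. Then it has VC dimension $O(p)$ [25, Theorem 2.2]. For a class of VC dimension $V$, we have $\sup|P_N-P|\le C\sqrt{V/N}+\sqrt{t/N}$ with probability at least $1-e^{-t}$.

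**(F5)** A probability density proportional to $\varphi e^{-\psi}$, with $\psi$ being $\Lambda$-Lipschitz, has relative entropy at most $\Lambda^2/2$ with respect to $N(0,1)$. This follows from the Gaussian logarithmic Sobolev inequality.

**Lemma E.1.** *For $N$ noise variables of level $\sigma$, we have $\|e\|\le C\sigma\sqrt N$ with probability at least $1-3e^{-\sqrt N}$.*

*Proof.* Assume $\sigma>0$. Put $X_i=|e_i|/\sigma$ and $Y_i=\min(X_i,3\sqrt N)$. All $X_i=Y_i$, except with probability $2Ne^{-3\sqrt N}\le2e^{-\sqrt N}$. Using $e^u\le1+ue^u$,
$$\mathbb E\,e^{Y_i^2/(6\sqrt N)}\le1+\frac{\mathbb E[X_i^2e^{X_i/2}]}{6\sqrt N}\le e^{C/\sqrt N}.$$
Markov's inequality gives $P\big(\sum Y_i^2>6(C+1)N\big)\le e^{-\sqrt N}$. ∎

**Proof of Lemma III.1.** (a) Condition on the weights. For $j\in J\setminus U$, the variable $m_\ell\mu_j^{(\ell)}$ is $N(0,\|g_{I_\ell}\|^2)$. So $j$ passes the test of round $\ell$ with probability at most $e^{-2^\ell}$, independently across $j$. Since $e^{-2^L}\le n^{-5}$, none passes the last round, except with probability $n^{-4}$.

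By (F3), at most $2|J|e^{-2^\ell}+4\log n$ of these indices pass round $\ell$, for every $\ell$, except with probability $(L+1)n^{-4}$. The time is then at most a constant times
$$r|J|+\sum_{\ell\le L}2^{\ell+1}r\big(2|J|e^{-2^\ell}+4\log n+K\big)=O\big(r(|J|+K\log^2n)\big).$$

(b) Each squared threshold is at most $2G^2/r$. If $j\in U$ is deleted in round $\ell$, its squared error is
$$\mu_j^2\le4G^2/r+2(\mu_j^{(\ell)}-\mu_j)^2.$$
If it survives, its squared error is $(\mu_j^{(L)}-\mu_j)^2$. Each index is charged to exactly one round, and summing over $U$ proves the bound. ∎
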